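\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{{\mathrm e}}
\DeclareMathOperator{\arccot}{arccot}

\title[Cumulative guarantees for submodular maximization]{Tight cumulative performance guarantees for the greedy maximization of submodular set functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C59, 90C27, 68W25}
\keywords{approximation, area under the curve, greedy algorithm, min-sum submodular cover, overlap, ranking}

\begin{document}

\begin{abstract}
One run of the greedy algorithm approximately maximizes a nondecreasing submodular function for all cardinalities at once. We determine the tight guarantee for the area under the resulting performance curve in terms of the overlap of the last greedy and optimal sets. It increases from about $0.665$ to about $0.759$, and the latter value applies whenever the whole domain is ranked. The same method shows that the greedy ratio for min-sum submodular cover on $n$ elements is $4-(4\pi^2+o(1))/\ln^2 n$. We prove that no polynomial algorithm improves the constant $4\pi^2$, and give nearly matching bounds on the logarithm of the number of function evaluations needed for the ratio $4-\varepsilon$.
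\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X$ is a set of $n$ elements and $f\colon 2^X\to\mathbb R_+$ is a nondecreasing function with $f(\emptyset)=0<f(X)$. The function is submodular, that is,
\[
f(S\cup\{x\})-f(S)\ge f(S'\cup\{x\})-f(S')
\]
whenever $S\subset S'\subset X$ and $x\in X\setminus S'$. For $t=0,\dots,n$, let $O_t$ be an optimal solution of
\begin{equation}\label{prob}
\max\{f(S)\colon S\subset X,\ |S|=t\}.
\end{equation}
The sets $O_t$ need not be nested. The greedy algorithm answers all of these problems with a single ranking of $X$.

\begin{algorithm}\label{alg}
Start from $S_0=\emptyset$. For $t=1,\dots,n$, pick an element $x_t\in X\setminus S_{t-1}$ for which $f(S_{t-1}\cup\{x_t\})$ is largest, breaking ties arbitrarily, and put $S_t=S_{t-1}\cup\{x_t\}$.
\end{algorithm}

For one cardinality $T$, the worst case of Algorithm \ref{alg} is well understood. Nemhauser, Wolsey and Fisher \cite{NWF78} proved that $f(S_T)/f(O_T)\ge 1-(1-1/T)^T$, and Conforti and Cornu\'ejols \cite{CC84} refined this for functions of bounded curvature. Laitila and Moilanen \cite{LM} brought in the overlap $m=|S_T\cap O_T|$. With no restriction on the curvature, their guarantee is
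\begin{equation}\label{LM}
\frac{f(S_T)}{f(O_T)}\ge 1-\left(1-\frac mT\right)\left(1-\frac1T\right)^{T-m}.
\end{equation}
Since $m\ge 2T-n$, this improves as $T$ grows from $n/2$ to $n$, and they showed that it is tight for every $T$ and $n$. For guarantees in terms of $T/n$ for other algorithms, see \cite{FNS11} and \cite{FSS}.

Several authors have considered many cardinalities together. Rubinstein and Zhao \cite{RZ} average the ratio $f(S_T)/f(O_T)$ over a distribution of $T$, with $n$ unrestricted, and describe the worst case by a nonconvex program, which they solve numerically in examples. Bienkowski et al.\ \cite{BBBCDL} study the worst prefix of a ranking when computation is unlimited. In the min-sum submodular cover problem, one seeks an ordering $\sigma$ of $X$ that minimizes
\[
L(\sigma)=\sum_{t=0}^{n-1}\bigl(f(X)-f(\sigma_t)\bigr),
\]
where $\sigma_t$ consists of the first $t$ elements. Write $L_{gr}$ for the cost of the greedy ordering and $L_{opt}$ for the minimum. Then
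\begin{equation}\label{four}
L_{gr}\le 4L_{opt}.
\end{equation}
This is due to \cite{BBHST98} and \cite{FLT04} for coverage functions and to \cite{SG08} in general; see also \cite{ITT12} and \cite{HHL}. The constant $4$ is tight for the greedy algorithm \cite{BHK99}, and any smaller constant is NP-hard to achieve \cite{FLT04}.

The function that attains \eqref{LM} is built for one value of $T$, while the ranking does not depend on $T$. It is therefore natural to ask how poor the ranking can be over the whole range $t\le T$, and whether overlap still helps. We have not found this question in the literature. Let $g$ and $h$ be the greedy and optimal \emph{performance curves}, the piecewise linear functions on $[0,n]$ with $g(t)=f(S_t)$ and $h(t)=f(O_t)$ at the integers. We compare the areas
\[
A_{gr}(T)=\int_0^T g(t)\,dt\qquad\text{and}\qquad A_{opt}(T)=\int_0^T h(t)\,dt .
\]

For $K>1/4$ and $p\ge0$, put
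\[
\Lambda(K,p)=\sqrt{p^2-p+K}\,\exp\left(-\frac{1}{\sqrt{4K-1}}\arccot\frac{2p-1}{\sqrt{4K-1}}\right),
\]
where $\arccot$ takes values in $(0,\pi)$. We shall see that, for each $\mu\in[0,1]$, exactly one pair $K>1$, $\xi\in[0,1]$ satisfies
\begin{equation}\label{system}
\begin{aligned}
1-\xi&=(1-\mu)(1+K\xi^2/2),\\
\Lambda\bigl(K,K(\xi-\xi^2/2)\bigr)&=(K-1)(1+K\xi^2/2).
\end{aligned}
\end{equation}
Define $H(\mu)=1/K$. This function answers our question.

\begin{theorem}\label{thm1}
The function $H$ is strictly increasing. If $1\le T\le n$, $m=|S_T\cap O_T|$ and $m_0=\max\{0,2T-n\}$, then
\begin{equation}\label{main}
\frac{A_{gr}(T)}{A_{opt}(T)}\ge H\left(\frac mT\right)\ge H\left(\frac{m_0}T\right).
\end{equation}
Conversely, for all $1\le T\le n$ there are a weighted coverage function on $n$ elements and a run of Algorithm \ref{alg} for which
\[
\frac{A_{gr}(T)}{A_{opt}(T)}\le H\left(\frac{m_0}T\right)+\frac{12}T .
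\]
\end{theorem}

The proof is given in Section \ref{sec1}.

\begin{remark}
Numerically, $H(0)\approx0.665$ and $H(1)\approx0.759$. For comparison, apply \eqref{LM} to each $t\le T$ with the overlap $\max\{0,2t-n\}$. As $T\to\infty$, the mean of these guarantees tends to $1-\e^{-1}\approx 0.632$ if $T\le n/2$, and to about $0.705$ if $T=n$. As in \cite{LM}, the size of the domain starts to matter exactly at $T=n/2$. The choice $n=2T-m$ shows that $H(m/T)$ is also the best guarantee, up to $12/T$, for instances with overlap at least $m$.
\end{remark}

When all of $X$ is ranked, we can describe the whole tradeoff between the two curves. Let
\[
L_*=\sum_{t=0}^{n-1}\bigl(f(X)-f(O_t)\bigr),
\]
so that $L_*\le L_{opt}$. For $0<R<4$, let
\[
E(R)=\left(1+\sqrt{1+2R}\,\exp\left(\sqrt{\frac R{4-R}}\,\arccot\frac{1-R}{\sqrt{R(4-R)}}\right)\right)^{-1}.
\]

\begin{theorem}\label{thm2}
For every $R\in(0,4)$,
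\begin{equation}\label{trade}
L_{gr}\le RL_*+\left(E(R)\,n+\frac{1-R}2\right)f(X).
\end{equation}
For every $R\in(0,4)$ and $n\ge3$ there are a weighted coverage function and a run of Algorithm \ref{alg} for which
\begin{equation}\label{tradetight}
L_{gr}\ge RL_{opt}+\left(E(R)\,n+\frac{1-R}2-7\right)f(X).
\end{equation}
\end{theorem}

Theorem \ref{thm2} is proved in Section \ref{sec2}. The case $R=1$ says that
\[
\frac1n\sum_{t=1}^n\bigl(f(O_t)-f(S_t)\bigr)\le\frac{f(X)}{1+\sqrt3\,\e^{\pi/\sqrt{12}}}\approx0.189\,f(X),
\]
and that the constant is best possible. At the other end, let $R=4-\varepsilon$ with $0<\varepsilon\le1$. The inverse cotangent in $E(R)$ is then $\pi-O(\sqrt\varepsilon)$ and the factor before it is $2/\sqrt\varepsilon-O(\sqrt\varepsilon)$. Hence
\begin{equation}\label{asym}
\ln\frac1{E(4-\varepsilon)}=\frac{2\pi}{\sqrt\varepsilon}+O(1).
\end{equation}
This leads to a sharp form of \eqref{four} that involves only the size of the domain.

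\begin{corollary}\label{cor}
The supremum of $L_{gr}/L_{opt}$ over all instances with $n$ elements is
\[
4-\frac{4\pi^2}{\ln^2n}+O\left(\frac1{\ln^3n}\right).
\]
\end{corollary}

\begin{proof}
For large $n$, continuity and \eqref{asym} give $R_1,R_2\in[3,4)$ with $E(R_1)n=1$ and $E(R_2)n=9$. By \eqref{trade} the supremum is at most $R_1$, and by \eqref{tradetight} it is at least $R_2$. Both numbers satisfy $2\pi/\sqrt{4-R_i}=\ln n+O(1)$.
\end{proof}

The exponent in \eqref{asym} governs all algorithms. Let $Q(n,\varepsilon)$ be the least positive integer $Q$ for which some randomized algorithm, given any instance with $n$ elements, evaluates $f$ at most $Q$ times and returns an ordering of expected cost at most $(4-\varepsilon)L_{opt}$.

\begin{theorem}\label{thm3}
There is an absolute constant $C$ such that, for $n\ge2$ and $0<\varepsilon\le1$,
\[
\frac{\varepsilon^{7/2}}{C}\,\e^{-2\pi/\sqrt\varepsilon}\,n-C\ln\frac n\varepsilon
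\ \le\ \ln Q(n,\varepsilon)\ \le\
\frac{C}{\sqrt\varepsilon}\,\e^{-2\pi/\sqrt\varepsilon}\,n+C\ln n .
\]
The upper bound is achieved by a deterministic algorithm.
\end{theorem}

We prove this in Section \ref{sec3}. For fixed $\lambda>1$ and $\varepsilon=4\pi^2\lambda^2/\ln^2n$, it gives $\ln Q(n,\varepsilon)=n^{1-1/\lambda+o(1)}$. Thus no algorithm with polynomially many evaluations improves the constant $4\pi^2$ in Corollary \ref{cor}.

\section{Proof of Theorem \ref{thm1}}\label{sec1}

The greedy gains $a_t=f(S_t)-f(S_{t-1})$ are nonincreasing by submodularity. We use the standard estimate
\begin{equation}\label{basic}
f(O_j)\le f(S_t)+\sum_{x\in O_j\setminus S_t}\bigl(f(S_t\cup\{x\})-f(S_t)\bigr)
\end{equation}
of \cite{NWF78}. Put $a(t)=a_{\lfloor t\rfloor+1}$ for real $t\in[0,n)$, so that $g(t)=\int_0^ta$. By \eqref{basic}, $h(j)\le g(\lfloor t\rfloor)+ja(t)$ for integers $j$. Interpolation in $j$ gives
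\begin{equation}\label{cut}
h(s)\le g(t)+s\,a(t)
\end{equation}
for all real $s\in[0,n]$ and $t\in[0,n)$.

As in the proof of \eqref{four} in \cite{FLT04}, we compare each point of the optimal curve with a suitable point of the greedy curve. The best pairing of $s$ and $t$ in \eqref{cut} turns out to come from a linear differential equation.

Fix $K>1/4$, $\xi\in[0,1]$ and $N>0$, and write $p=K(\xi-\xi^2/2)$ and $\omega=\sqrt{4K-1}$. For a constant $D>0$, let
\[
y(\theta)=\frac{2D}\omega\,\e^{\theta/2}\sin\frac{\omega\theta}2,\qquad
\tau(\theta)=\int_0^\theta y,\qquad
\theta_1=\frac2\omega\arccot\frac{2p-1}\omega .
\]
On $(0,\theta_1]$ the function $y$ is positive, and $y'/y=\frac12+\frac\omega2\cot\frac{\omega\theta}2$ decreases strictly from $+\infty$ to $p\ge0$. So $y$ and $\tau$ are strictly increasing on $[0,\theta_1]$. Write $y_1=y(\theta_1)$ and $\tau_1=\tau(\theta_1)$. We choose $D$, and define $k$, by
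\[
\tau_1+y_1=N,\qquad k=\tau_1+\xi y_1 .
\]
We have $y''-y'+Ky=0$, $y(0)=0$ and $y'(0)=D$. One integration gives
\begin{equation}\label{ode}
y-y'=K\tau-D.
\end{equation}
Using $\sin(\omega\theta_1/2)=\omega/(2\sqrt{p^2-p+K})$, and evaluating \eqref{ode} at $\theta_1$, we obtain the two identities
\begin{equation}\label{D}
D=\Lambda(K,p)\,y_1,\qquad D=Kk-(1+K\xi^2/2)\,y_1 .
\end{equation}

In the next lemma, $a$, $g$ and $h$ need not come from a set function.

\begin{lemma}\label{lem1}
Let $a\colon[0,N)\to\mathbb R_+$ be nonincreasing, $g(t)=\int_0^ta$ and $M=g(N)$. Let $h$ be continuous and satisfy \eqref{cut} for $s\in[0,y_1]$ and $t\in[0,N)$. Then
\begin{equation}\label{key}
K\int_0^k(M-g)\le\int_0^{y_1}(M-h)+DM .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{cut} with $s=y(\theta)$ and $t=\tau(\theta)$. Integration by parts, $\tau'=y$ and \eqref{ode} give
\begin{align*}
\int_0^{y_1}(M-h)&\ge\int_0^{\theta_1}\bigl(M-g(\tau)-y\,a(\tau)\bigr)y'\,d\theta\\
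&=\bigl(M-g(\tau_1)\bigr)y_1+\int_0^{\theta_1}a(\tau)(y-y')\,y\,d\theta\\
&=y_1\int_{\tau_1}^Na(t)\,dt+\int_0^{\tau_1}a(t)(Kt-D)\,dt .
\end{align*}
On the other hand,
\[
K\int_0^k(M-g)-DM=\int_0^Na(t)\bigl(K\min\{t,k\}-D\bigr)\,dt .
\]
The right side of \eqref{key} therefore exceeds the left side by at least $\int_{\tau_1}^Na\varphi$, where
\[
\varphi(t)=y_1+D-K\min\{t,k\}=py_1-K\min\{t-\tau_1,\xi y_1\}.
\]
The function $\varphi$ is nonincreasing, and $\int_{\tau_1}^N\varphi=py_1^2-K(\xi-\xi^2/2)y_1^2=0$. As $a$ is also nonincreasing, Chebyshev's integral inequality yields $\int_{\tau_1}^Na\varphi\ge0$.
\end{proof}

We now construct curves for which \eqref{key} is an equality. Let $a^*(\tau(\theta))=c\,\e^{-\theta}$ for $0\le\theta\le\theta_1$, and $a^*(t)=a^*(\tau_1)$ for $t>\tau_1$. Put $g^*(t)=\int_0^ta^*$, and choose $c>0$ so that $g^*(N)=1$. Define
\begin{equation}\label{hstar}
h^*(y(\theta))=g^*(\tau(\theta))+y(\theta)\,a^*(\tau(\theta)),\qquad0\le\theta\le\theta_1 .
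\end{equation}
Then $h^*(0)=0$ and $h^*(y_1)=g^*(N)=1$. Set $h^*(s)=1$ for $s>y_1$. The derivative of the right side of \eqref{hstar} is $y'a^*(\tau)$, so $h^*$ has slope $a^*(\tau(\theta))$ at $y(\theta)$ for $\theta<\theta_1$. Thus $h^*$ is nondecreasing and concave, and
\begin{equation}\label{support}
h^*(s)\le g^*(t)+s\,a^*(t)\qquad\text{for all }s,t\ge0 .
\end{equation}
Indeed, the right side is a supporting line of $h^*$ when $t\le\tau_1$, and it increases with $t$ afterwards. For these curves the first estimate in the proof of Lemma \ref{lem1} is an equality by \eqref{hstar}. So is the last, because $a^*$ is constant on $[\tau_1,N]$. Hence $g^*$ and $h^*$ give equality in \eqref{key}, with $M=1$.

\medskip
\emph{The function $H$.} Fix $\mu\in[0,1]$. For each $K\ge1$, the first equation in \eqref{system} has a unique root $\xi\in[0,1]$, which depends continuously on $K$. Insert it in the second equation. At $K=1$ the left side is positive and the right side vanishes. At $K=2$ we have $0\le p\le1$, so the left side is at most $\sqrt2\,\e^{-\pi/(3\sqrt7)}<1$, while the right side is at least $1$. Hence \eqref{system} has a solution with $K>1$.

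For any such solution, \eqref{D} and $N-k=(1-\xi)y_1$ give
\[
k=(1+K\xi^2/2)\,y_1\ge y_1,\qquad D=(K-1)k,\qquad N=(2-\mu)k .
\]
Suppose that the hypotheses of Lemma \ref{lem1} hold and that $h\le M$ on $[0,k]$. We may then replace $y_1$ by $k$ in \eqref{key}. The terms containing $M$ cancel, leaving
\begin{equation}\label{ratio}
\int_0^kh\le K\int_0^kg .
\end{equation}
Equality holds for $g^*$ and $h^*$.

Let $(K,\xi)$ and $(K',\xi')$ solve \eqref{system} for $\mu$ and $\mu'$, where $\mu\le\mu'$, and scale both constructions so that $k=1$. Take the extremal curves of $(K',\xi')$ and replace $a^*$ by zero beyond $2-\mu'$. Since $h^*\le1$, they satisfy \eqref{cut} for all $t<2-\mu$. Now \eqref{ratio} for $(K,\xi)$ gives $K'\le K$. Thus the solution of \eqref{system} is unique and $H$ is nondecreasing.

To see that $H$ is injective, it suffices to show that $K$ determines $\xi$ through the second equation, since the first then determines $\mu$. We have
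\[
\frac{\partial}{\partial\xi}\ln\frac{\Lambda(K,p)}{1+K\xi^2/2}
=\frac{K(1-\xi)p}{p^2-p+K}-\frac{K\xi}{1+K\xi^2/2}.
\]
This is negative for $0<\xi\le1$, as one sees by adding the inequalities
\[
K(1-\xi)(1-\xi/2)<K-p,\qquad \tfrac12K^2\xi^2(1-\xi)(1-\xi/2)\le p^2 .
\]
So $H$ is strictly increasing.

\medskip
\emph{The guarantee.} Let $\mu=m/T$ and $N=2T-m$, so that $k=T$. Keep the greedy gain function $a$ on $[0,T)$, and redefine it to be $a_T$ on $[T,N)$. It is still nonincreasing. Inequality \eqref{cut} remains valid for $t\ge T$, because it holds at $t=T-1$. By \eqref{basic}, for $s\le T$,
\[
h(s)\le f(O_T)\le f(S_T)+(T-m)a_T=M .
\]
Thus \eqref{ratio} applies and gives the first inequality in \eqref{main}. The second follows from $m\ge m_0$.

\medskip
\emph{Tightness.} We realize $g^*$ and $h^*$ by the rows and columns of a planar region, in the spirit of the examples for \eqref{four} in \cite{BHK99} and \cite{FLT04}. Here we must also keep the number of elements close to $N$.

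\begin{lemma}\label{lem2}
Let $K>1/4$, $\xi\in[0,1]$, and let $N\ge1$ and $n\ge N+2$ be integers. There are a weighted coverage function on $n$ elements with $f(X)=1$, a run of Algorithm \ref{alg} and an ordering $\sigma$ such that
\[
f(S_t)\le g^*(t)\quad\text{and}\quad f(\sigma_t)\ge h^*(t-1)\qquad\text{for }t=1,\dots,n .
\]
\end{lemma}

\begin{proof}
Put $r=\lceil\tau_1\rceil$ and $q=\lceil y_1\rceil+1$. Then $r\le N$ and $r+q\le N+2$. Let $d_t=g^*(t)-g^*(t-1)$ and
\[
P(j)=\min\Bigl\{1,\ \min_{t=0,\dots,r}\bigl(g^*(t)+jd_{t+1}\bigr)\Bigr\},\qquad j=0,\dots,q .
\]
This sequence is nondecreasing and concave, and $P(0)=0$. For $j\ge1$, \eqref{support} gives
\[
g^*(t)+jd_{t+1}\ge g^*(t+1)+(j-1)a^*(t+1)\ge h^*(j-1).
\]
Hence $P(j)\ge h^*(j-1)$, and in particular $P(q)=1$.

The \emph{columns} are the rectangles $(j-1,j]\times(0,P(j)-P(j-1)]$ for $j=1,\dots,q$. Their union $\Omega$ has area $1$. For $t=0,\dots,r$, let $v_t\ge0$ be the least height above which $\Omega$ has area $g^*(t)$. By concavity of $P$, the area above the height $d_{t+1}$ equals $\max_j(P(j)-jd_{t+1})$, which is at most $g^*(t)$. Therefore $v_t\le d_{t+1}$. For $t=1,\dots,r$, the $t$th \emph{row} is the part of $\Omega$ between the heights $v_t$ and $v_{t-1}$. Its area is $d_t$.

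Let $X$ consist of the rows, the columns and $n-r-q$ copies of the empty set, and let $f(S)$ be the area covered by $S$. Suppose that the first $t<r$ rows have been chosen. The next row adds $d_{t+1}$, later rows add no more, and a column adds at most $v_t\le d_{t+1}$. So the algorithm may choose all the rows in order. After that, every gain is at most $v_r\le d_{r+1}$, which is the slope of $g^*$ on $[r,\infty)$. This proves the first assertion. For the second, let $\sigma$ begin with the columns from left to right.
\end{proof}

The last claim of Theorem \ref{thm1} is trivial for $T<8$. For $T\ge8$, apply Lemma \ref{lem2} to the solution of \eqref{system} with $\mu=m_0/T$, taking $N=2T-m_0-2$. Then $T-2\le k\le T-1$. The performance curves of the resulting function satisfy $g\le\min\{1,g^*\}$ and $h(s)\ge h^*(s-2)$ for $s\ge2$. With $J=\int_0^kh^*$, equality in \eqref{ratio} gives
\[
A_{gr}(T)\le H(\mu)J+2,\qquad A_{opt}(T)\ge J-1 .
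\]
So $A_{gr}(T)\le H(\mu)A_{opt}(T)+3$. Since $h^*$ is concave and $h^*(k)=1$, we also have $A_{opt}(T)\ge k/2-1\ge T/4$. This completes the proof. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec2}

Take $K=1/R$ and $\xi=1$ in Section \ref{sec1}, so that $k=N$ and $p=K/2$. Eliminating $y_1$ from \eqref{D}, we find that
\[
\frac D{KN}=\left(1+\frac{1+K/2}{\Lambda(K,K/2)}\right)^{-1}=E(R).
\]
Apply Lemma \ref{lem1} to the performance curves, with $N=n$ and $M=f(X)$. As $h\le M$ and $y_1\le n$, it gives
\[
\int_0^n(M-g)\le R\int_0^n(M-h)+E(R)\,nM .
\]
The two integrals are $L_{gr}-M/2$ and $L_*-M/2$, which proves \eqref{trade}.

For any $N>0$, write $I=\int_0^{y_1}(1-h^*)$. Equality in \eqref{key} and the monotonicity of $h^*$ give
\begin{equation}\label{extremal}
\int_0^N(1-g^*)=RI+E(R)N,\qquad\sum_{j\ge0}\bigl(1-h^*(j)\bigr)\le I+1 .
\end{equation}
Take the function of Lemma \ref{lem2} with $N=n-2$. Then $L_{opt}\le L(\sigma)\le I+2$. Since $1-g^*$ is convex,
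\[
L_{gr}\ge\sum_{t=0}^N\bigl(1-g^*(t)\bigr)\ge\frac12+\int_0^N(1-g^*)
\ge\frac12+R(L_{opt}-2)+E(R)(n-2).
\]
This implies \eqref{tradetight}, because $E(R)<1/2$ and hence $3R/2+2E(R)<7$. \qed

\section{Proof of Theorem \ref{thm3}}\label{sec3}

For the upper bound we combine Theorem \ref{thm2} with partial enumeration, a device used in \cite{NW78} for a single cardinality. Let $R=4-\varepsilon$, $E=E(R)$ and $d=\lceil En\rceil$. Complete every ordered list of $d$ distinct elements greedily, with a fixed rule for ties, and return the cheapest ordering found. A completion depends only on the set of listed elements, so $2n^2(\e n/d)^d$ evaluations suffice. This is within the stated bound, by \eqref{asym} and
\[
d\ln(\e n/d)\le En\ln(\e/E)+\ln(\e n).
\]

Consider the list formed by the first $d$ elements of an optimal ordering, and let $Z$ be its underlying set. Let $L_0$ be the sum of the first $d$ terms of $L_{opt}$, and put $M'=f(X)-f(Z)$. Then $L_0\ge dM'\ge EnM'$. If $M'=0$, the completed list is optimal. Otherwise, apply \eqref{trade} to $S\mapsto f(Z\cup S)-f(Z)$ on $X\setminus Z$. The completed list costs at most
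\[
L_0+R(L_{opt}-L_0)+EnM'\le RL_{opt}-(R-2)L_0\le RL_{opt}.
\]

For the lower bound we hide a good set in each of several disjoint blocks. Hiding a set in this way goes back to Nemhauser and Wolsey \cite{NW78}, and weighted sums of disjoint hard instances appear in \cite{FLT04} and \cite{RZ}. We take the weights from $h^*$, which produces the exponent $2\pi/\sqrt\varepsilon$. Put
\[
\gamma=\varepsilon^{3/2}/2,\qquad R=4-\varepsilon+\gamma,\qquad\eta=E(R)/2,\qquad N=4/\eta .
\]
Let $g^*$, $h^*$ and $I$ be as in Section \ref{sec2} for these $R$ and $N$. Let $q=\lceil y_1\rceil$ and $w_j=h^*(j)-h^*(j-1)$ for $j=1,\dots,q$. These weights sum to $1$.

We first show that
\begin{equation}\label{water}
\sum_{j=1}^qw_j\e^{-z_j}\ge1-g^*(z)\qquad\text{if all }z_j\ge0\text{ and }\sum_{j=1}^qz_j\le z\le N .
\end{equation}
Write $t=\min\{z,\tau_1\}=\tau(\theta)$ and $\lambda=a^*(t)$. For $0<s<y_1$, let $w(s)$ be the derivative of $h^*$, and put $\zeta(s)=z_{\lceil s\rceil}$ and $\zeta_0(s)=\max\{0,\ln(w(s)/\lambda)\}$. Convexity of the exponential gives
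\[
w\e^{-\zeta}\ge\min\{w,\lambda\}(1+\zeta_0-\zeta)\ge\min\{w,\lambda\}+\lambda(\zeta_0-\zeta).
\]
Integrate over $(0,y_1)$. The left side gives the sum in \eqref{water}, and $\int\zeta\le z$. By \eqref{hstar} and the definition of $a^*$,
\begin{gather*}
\int\min\{w,\lambda\}=\lambda y(\theta)+1-h^*(y(\theta))=1-g^*(t),\\
\int\zeta_0=\int_0^\theta(\theta-\vartheta)\,y'(\vartheta)\,d\vartheta=t .
\end{gather*}
So the sum is at least $1-g^*(t)-\lambda(z-t)=1-g^*(z)$, as claimed.

Next, let
\[
\nu=\lceil10/\gamma\rceil,\qquad\ell=\lceil\e^2\nu\ln(1/\eta)\rceil,\qquad d=\lfloor n/(q\ell\nu)\rfloor .
\]
Since $(4-R)^{-1/2}=\varepsilon^{-1/2}+O(1)$ and $q\le N+1$, \eqref{asym} yields
\begin{equation}\label{size}
q\ell\nu=O\bigl(\varepsilon^{-7/2}\e^{2\pi/\sqrt\varepsilon}\bigr).
\end{equation}
If $d=0$, the asserted lower bound is negative for large $C$. We therefore assume that $d\ge1$. Put $b=\nu d$, $\rho=1-1/(b-d)$ and
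\[
u(i)=\begin{cases}\rho^i,&0\le i\le d,\\ \rho^d\,(b-i)/(b-d),&d\le i\le b.\end{cases}
\]
The decrements $u(i)-u(i+1)=\rho^{\min\{i,d\}}/(b-d)$ are positive and nonincreasing. Moreover, $0\le u(i)\le\rho^i$ by Bernoulli's inequality.

Fix disjoint blocks $Y_1,\dots,Y_q\subset X$ of size $\ell b$, and choose in each $Y_j$ a uniformly random subset $Z_j$ of size $b$. Define
\begin{align*}
f(S)&=\sum_{j=1}^qw_j\min\bigl\{1-\eta,\ 1-u(|S\cap Z_j|)\,\rho^{|S\cap(Y_j\setminus Z_j)|}\bigr\},\\
\bar f(S)&=\sum_{j=1}^qw_j\min\bigl\{1-\eta,\ 1-\rho^{|S\cap Y_j|}\bigr\}.
\end{align*}
The increments of $1-u(i)\rho^{i'}$ in either variable are nonnegative, and they are nonincreasing in both variables. Truncation at a constant and nonnegative combinations preserve the class of nondecreasing submodular functions. So $f$ and $\bar f$ are valid instances, and $f(X)=\bar f(X)=1-\eta$. Listing $Z_1,\dots,Z_q$ first and using \eqref{extremal}, we see that every outcome $f$ has
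\begin{equation}\label{planted}
L_{opt}\le b(I+1).
\end{equation}

For $\bar f$, on the other hand, all orderings are expensive. Put $\kappa=-\ln\rho$, so that $1/\kappa\ge b-d-1\ge b(1-2/\nu)$. Let $\sigma$ be any ordering, with $\sigma_t=X$ for $t\ge n$. By \eqref{water},
\[
\bar f(X)-\bar f(\sigma_{\lfloor z/\kappa\rfloor})\ge1-g^*(z)-\eta,\qquad0\le z\le N .
\]
Integrating and using \eqref{extremal}, we find that the cost of $\sigma$ for $\bar f$ is at least
\begin{equation}\label{blind}
\frac{RI+E(R)N-\eta N}\kappa=\frac{RI+4}\kappa\ge R\left(1-\frac2\nu\right)b(I+1).
\end{equation}

It remains to show that $f$ is hard to distinguish from $\bar f$. Fix $S\subset X$ and $j$. If $|S\cap Y_j|>b\ln(1/\eta)$, then $\rho^{|S\cap Y_j|}<\eta$, and the $j$th terms of $f(S)$ and $\bar f(S)$ both equal $w_j(1-\eta)$. Otherwise they can differ only if $|S\cap Z_j|>d$, an event of probability at most
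\[
\binom{|S\cap Y_j|}d\ell^{-d}\le\left(\frac{\e\nu\ln(1/\eta)}\ell\right)^d\le\e^{-d}.
\]
Hence $f(S)\ne\bar f(S)$ with probability at most $q\e^{-d}$.

Consider an algorithm that makes at most $Q$ evaluations, and suppose that $(Q+n)q\e^{-d}\le\gamma/20$. Fix its random choices and run it on $\bar f$. With probability at least $1-\gamma/20$, the function $f$ agrees with $\bar f$ on all sets evaluated in this run and on all prefixes of its output. In that event the algorithm returns the same ordering for $f$, at the same cost. Now average over its random choices. By \eqref{planted} and \eqref{blind}, there is an outcome $f$ on which the expected cost is at least
\[
R\left(1-\frac2\nu\right)\left(1-\frac\gamma{20}\right)L_{opt}>(R-\gamma)L_{opt}=(4-\varepsilon)L_{opt}.
\]
Consequently $(Q(n,\varepsilon)+n)\,q\e^{-d}>\gamma/20$. As $q\le n$, this gives $\ln Q(n,\varepsilon)\ge d-\ln(40n^2/\gamma)$, and the lower bound follows from \eqref{size}. \qed

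\end{document}
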